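# A short proof of identifiability for SiAM, with a corrected limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single index additive model (SiAM) of Ma, Lian, Liang and Carroll adds a function of a linear index to an additive regression function. We give a short proof of their identifiability theorem under its original assumptions. One argument covers both cases of the theorem, and no other identifiability result is used. We also examine their asymptotic normality theorem, whose printed form inverts a singular matrix and omits a term caused by empirical centering. We prove a corrected form for the local spline least squares estimator, with the original smoothness, moment and knot number conditions. This second result has an added assumption: the covariate density is bounded below on its rectangular support and has bounded marginals.

**MSC 2020 subject classifications:** Primary 62G08; secondary 62G20, 62F12.

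**Keywords and phrases:** Additive models, identifiability, regression spline, ridge function, single index models.

## 1. Introduction

Additive models give each covariate its own nonlinear effect but exclude interactions. Single index models allow interactions but pass all covariates through one curve. Ma, Lian, Liang and Carroll [10] proposed the sum of the two, called SiAM. Every covariate then appears in both parts, so the model can be interpreted only if the regression function determines the parts. Theorem 2.1 of [10] shows that it does. We take this as the main theorem of that paper.

The closest earlier results concern single index and partially linear single index models [9], and additive index models with linearly independent directions [15]. They do not cover SiAM, which has $p+1$ directions in $\mathbb R^p$. The only proof for SiAM known to us is the original one. It identifies the index by comparing entries of Hessian matrices in one case, and by quoting the identifiability of single index models in the other. It then quotes the identifiability of partially linear single index models to finish.

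We replace the two arguments by one, and need neither quoted theorem. Given a competing representation, we move two covariates so as to hold its index fixed, and observe that the true index cannot move either. Removing a ridge function by moving orthogonally to its direction is a classical device [2, 5], and the mixed derivative identity (A.3) is already in [10]. The saving comes from using directions with only two nonzero coordinates.

A reader may instead regard the asymptotic normality result, Theorem 4.1 of [10], as central. That statement needs two corrections, explained in Section 4. We prove the corrected statement under one added condition on the covariate density. A quantitative form of our identifiability argument controls all components of the fit, and a comparison of residual sums of squares gives the limit. This avoids differentiating the profiled criterion, bounding an inverse Gram matrix in the maximum norm, and the uniform convergence rates whose proof is omitted in [10].

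Section 2 states the identifiability theorem. Sections 3 and 4 give the estimator and its limit, and Section 5 discusses their scope. The proofs are in the Appendix. The proof of the main theorem, in Section A.2, can be read on its own.

## 2. The model and identifiability

Let each $X_j$ be supported on an interval $\mathcal S_j$, and let $X=(X_1,\dots,X_p)^\top$ have a positive density on the interior $\mathcal S^\circ$ of $\mathcal S=\prod_j\mathcal S_j$. Write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices) and $e_1,\dots,e_p$ for the coordinate vectors. A *canonical form* of SiAM is a representation

$$\mu(x)=g(x^\top\alpha)+x^\top\beta+\sum_{j=1}^p m_j(x_j) \tag{1}$$

in which

$$|\alpha|=1,\quad \alpha_1>0,\quad \alpha\perp\beta,\quad E\{m_j(X_j)\}=E\{X_jm_j(X_j)\}=0. \tag{2}$$

**Theorem 2.1** ([10, Theorem 2.1]). *Let $g,m_1,\dots,m_p$ be twice differentiable, let (2) hold, and assume one of the following.*

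*(i) At least three coordinates of $\alpha$ are nonzero, and $g''\not\equiv0$ on the support of $X^\top\alpha$.*

*(ii) At least two coordinates of $\alpha$ are nonzero, and $g''$ is not constant on that support.*

*Then every canonical form with twice differentiable components that equals $\mu(X)$ almost surely has the same $\alpha$ and $\beta$, and the same $g,m_1,\dots,m_p$ on the supports of their arguments.*

The competing form need not satisfy (i) or (ii). In case (ii), [10] also assumes that $g''$ is continuous, which we do not use.

## 3. Estimation

We observe $n$ independent copies of $(X,Y)$, where $Y=\mu(X)+\varepsilon$ and $E(\varepsilon\mid X)=0$. Here $\mu$ satisfies the assumptions of Theorem 2.1 with parameters $\alpha^0,\beta^0$, and $\mathcal S$ is compact. Let $E_n$ denote the sample average and put $I_\alpha=\{x^\top\alpha:x\in\mathcal S\}$.

We use splines of order $q$ with simple interior knots and all knot spacings of exact order $1/K$. The index and the $p$ coordinates may have different knots. To specify the knots for a variable index, we fix them on $[0,1]$ and carry them to $I_\alpha$ by the increasing affine bijection $\phi_\alpha$.

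As in Section 4 of [10], the estimator is a least squares fit near the truth. It minimizes

$$E_n\Big\{Y-s(X^\top\alpha)-X^\top\beta-\sum_{j=1}^p s_j(X_j)\Big\}^2 \tag{3}$$

over unit vectors $\alpha$ with $|\alpha-\alpha^0|\le\delta$, vectors $\beta\perp\alpha$, and splines $s,s_j$ satisfying the empirical constraints

$$E_n\{s_j(X_j)\}=E_n\{X_js_j(X_j)\}=0. \tag{4}$$

We denote the resulting parameter estimates by $\widehat\alpha,\widehat\beta$.

## 4. Asymptotic properties

A pair of vectors is read as one stacked column. Let $\mathcal H$ consist of the functions $h_0(x^\top\alpha^0)+\sum_jh_j(x_j)$ with square integrable components and $Eh_j(X_j)=EX_jh_j(X_j)=0$ for $j\ge1$. Put

$$W=\big(g'(X^\top\alpha^0)X,\;X\big),\qquad \widetilde W=W-H,\qquad J=E(\widetilde W\widetilde W^\top),$$

where $H$ is the coordinatewise $L_2$ projection of $W$ on $\mathcal H$. The constraints $|\alpha|=1$, $\alpha\perp\beta$ define a smooth manifold, whose tangent space at the truth is

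$$T=\{(a,b):a^\top\alpha^0=0,\ a^\top\beta^0+b^\top\alpha^0=0\}.$$

Let the columns of $A$ be a basis of $T$. Finally, define

$$\zeta_j=\frac{(X_j-EX_j)\,m_j(X_j)}{\operatorname{var}(X_j)},\qquad \xi=\big(0,\;(I-\alpha^0\alpha^{0\top})\zeta\big).$$

**Theorem 4.1.** *In the setting of Section 3, assume Conditions (C1)–(C5) of the Appendix and $n^{1/(2r+2)}\ll K\ll n^{1/4}$. Then $J$ is positive definite on $T$. Put $J^-=A(A^\top JA)^{-1}A^\top$. For every sufficiently small fixed $\delta>0$, a minimizer of (3) exists with probability tending to one, and any minimizer satisfies*

$$\sqrt n\,(\widehat\alpha-\alpha^0,\ \widehat\beta-\beta^0)=n^{-1/2}\sum_{i=1}^n\big(J^-\widetilde W_i\varepsilon_i+\xi_i\big)+o_p(1). \tag{5}$$

*The limit law is normal with mean zero and covariance*

$$J^-E(\varepsilon^2\widetilde W\widetilde W^\top)J^-+E(\xi\xi^\top).$$

**Remark 1.** The statement in [10] uses the ordinary inverses of $J$ and its sample version. These do not exist. Both $X^\top\alpha^0$ and $g'(X^\top\alpha^0)X^\top\alpha^0$ lie in $\mathcal H$, so $\widetilde W$ is orthogonal to $(0,\alpha^0)$ and $(\alpha^0,0)$. The corresponding degeneracy in single index models is well known [3].

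**Remark 2.** The term $\xi$ is absent from [10]. It arises because (4) uses sample moments while (2) uses population moments, and it persists even when $\varepsilon\equiv0$. It vanishes only if every $m_j$ does. Indeed, $\xi=0$ gives $\alpha_k^0\zeta_j=\alpha_j^0\zeta_k$. Taking $k\ne j$ with $\alpha_k^0\ne0$ shows that $\zeta_j$ is constant, and its mean is zero.

## 5. Discussion

Theorem 2.1 is obtained at full strength. Its proof also explains the two hypotheses. While two covariates move, the additive terms can be removed either by differentiating in a third covariate or by taking one more derivative. The first requires three nonzero index coefficients, and the second requires a link that is not quadratic.

Theorem 4.1 is not proved under the conditions of [10] alone. The inverse Gram bound in equation (A.7) of that paper is attributed to a condition on one-dimensional densities. We could not derive such a bound without controlling the joint law, and we do not know whether (C5) can be dropped. We do not consider the other results of [10], such as its confidence bands.

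## Appendix

### A.1. Assumptions

These conditions are used only for Theorem 4.1.

**(C1)** The density of $X^\top\alpha$ is bounded away from zero on $I_\alpha$, uniformly over unit vectors $\alpha$ near $\alpha^0$. The density of $X^\top\alpha^0$ is bounded.

**(C2)** The functions $g,m_1,\dots,m_p$ are $C^r$, where $2\le r\le q$.

**(C3)** The conditional variance $E(\varepsilon^2\mid X)$ is bounded.

**(C4)** Each coordinate of $H$ is an element of $\mathcal H$ with $C^1$ components.

**(C5)** The density of $X$ is bounded away from zero on $\mathcal S$, and the density of each $X_j$ is bounded.

Conditions (C1)–(C4) are the parts we need of the corresponding conditions in [10], with the neighborhood bound in (C1) read as uniform. Condition (C5) is added.

We do not bound the joint density above, since that would contradict (C1) near a corner of $\mathcal S$. Conditions (C1) and (C5) themselves are compatible. For example, let $\alpha^0$ have positive coordinates, and let $U$ and $V$ be independent and uniform on $[0,1]$ and $[1/2,1]^p$. Both conditions hold for the equal mixture of the uniform law on $[0,1]^p$ and the laws of $UV$ and $\mathbf 1-UV$.

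### A.2. Proof of Theorem 2.1

Let $(f,\theta,\eta,\{h_j\})$ be a competing canonical form. By continuity of the functions and positivity of the density,

$$g(x^\top\alpha)+x^\top\beta+\sum_jm_j(x_j)=f(x^\top\theta)+x^\top\eta+\sum_jh_j(x_j) \tag{A.1}$$

throughout $\mathcal S^\circ$. For $j\ne1$, differentiate in $x_j$ and then in $x_1$:

$$\alpha_jg'(x^\top\alpha)+\beta_j+m_j'(x_j)=\theta_jf'(x^\top\theta)+\eta_j+h_j'(x_j), \tag{A.2}$$

$$\alpha_1\alpha_jg''(x^\top\alpha)=\theta_1\theta_jf''(x^\top\theta). \tag{A.3}$$

Fix $k\ne1$ and move $x$ in the direction $v=\theta_ke_1-\theta_1e_k$. This fixes $x^\top\theta$ and every $x_j$ with $j\ne1,k$. Under (i), one such $j$ has $\alpha_j\ne0$, so the motion fixes $g'(x^\top\alpha)$ by (A.2). Under (ii), it fixes $g''(x^\top\alpha)$ by (A.3). If $v^\top\alpha\ne0$, then $g'$ or $g''$, respectively, is locally constant on the interval $\{x^\top\alpha:x\in\mathcal S^\circ\}$. It is then constant, contrary to assumption. Hence $\theta_k/\theta_1=\alpha_k/\alpha_1$ for every $k$, and the normalization gives $\theta=\alpha$.

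Now (A.3) gives $g(u)-f(u)=c_0+c_1u$. Varying $x_j$ alone in (A.1) shows that $m_j-h_j$ is affine. By (2) it is orthogonal to all affine functions, including itself, so it is zero. What remains of (A.1) says that $c_0=0$ and $c_1\alpha=\eta-\beta$. Since $\eta-\beta\perp\alpha$, we get $c_1=0$ and $\eta=\beta$. ∎

### A.3. Proof of Theorem 4.1

Write $\|h\|^2=Eh(X)^2$ and $\|h\|_n^2=E_nh(X)^2$. Constants in $\lesssim$ do not depend on $n$ or on the small number $\delta$. Extend $g$ and the index components of $H$ to compactly supported functions on $\mathbb R$ of the same smoothness. Put

$$t=(a,b)=(\alpha-\alpha^0,\ \beta-\beta^0),\qquad \tau=|t|+n^{-1/2},\qquad \rho=\sqrt{K/n}+K^{-r}.$$

Call $t$ *feasible* if $(\alpha,\beta)$ is allowed in (3). The range of $K$ and $r\ge2$ give

$$K^{3/2}\rho\to0,\qquad \rho/K+K\rho^2=o(n^{-1/2}). \tag{A.4}$$

We use three textbook facts of univariate approximation [4, Chapters 2, 5 and 6].

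**(F1)** The B-splines $B_\ell$ on $[0,1]$ are nonnegative and sum to one. Each is $O(K)$-Lipschitz and is supported on at most $q$ adjacent knot intervals. The $L_2[0,1]$ norm of $\sum c_\ell\sqrt K B_\ell$ is of exact order $|c|$.

**(F2)** There is a linear map $Q$ from $C[0,1]$ to the splines, bounded in the supremum norm uniformly in $K$, such that
$$\|Qh-h\|_\infty+K^{-1}\|(Qh-h)'\|_\infty\lesssim K^{-k}\|h^{(k)}\|_\infty\qquad(h\in C^k,\ 1\le k\le q).$$

**(F3)** (Whitney's inequality.) Fix a compact interval and $y_0>0$. The $L_2$ distance of $h$ from the affine functions is at most a constant times
$$\sup_{0<y\le y_0}\|h(\cdot+2y)-2h(\cdot+y)+h\|_{L_2},$$
where each norm is taken over the points at which the difference is defined.

The first lemma makes Section A.2 quantitative. For related results on additive functions and on sums of ridge functions with fixed directions, see [12] and [1].

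**Lemma A.1.** *Let $F(x)=s(x^\top\alpha)+x^\top\beta+\sum_js_j(x_j)$ be a canonical form with continuous components and $|a|\le\delta$. Then*

$$|t|+\|s-g\|_{L_2(I_\alpha)}+\sum_j\|s_j-m_j\|_{L_2(\mathcal S_j)}\lesssim\|F-\mu\|.$$

*Proof.* Put $\omega=\|F-\mu\|$. By (C5), $\|\cdot\|$ dominates a multiple of the Lebesgue $L_2$ norm on $\mathcal S$.

Fix $k\ne1$ and let $v=\alpha_ke_1-\alpha_1e_k$. Under (i), take $\partial=\partial_j$ with $j\ne1,k$ and $\alpha_j^0\ne0$. Under (ii), take $\partial=\partial_1\partial_j$ with $j\ne1$ and $\alpha_j^0\ne0$. As distributions on $\mathcal S^\circ$,

$$\partial_v\partial F=0,\qquad \partial_v\partial\mu=(v^\top\alpha^0)G,$$

where $G$ is the derivative of $\partial\{g(x^\top\alpha^0)\}$ in the direction $\alpha^0$. By (i) or (ii), $G\ne0$. Fix a test function $\chi$ with $G(\chi)=1$. Then

$$|v^\top\alpha^0|=\Big|\int(F-\mu)\,\partial_v\partial\chi\Big|\lesssim\omega.$$

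Taking all $k$ gives $|\alpha_1^0\alpha-\alpha_1\alpha^0|\lesssim\omega$. Comparing lengths gives $|\alpha_1^0-\alpha_1|\lesssim\omega$, and so $|a|\lesssim\omega$.

Put $d_j=s_j-m_j$ and $d(x)=(s-g)(x^\top\alpha)+x^\top b+\sum_jd_j(x_j)$. Since $g$ is Lipschitz, $\|d\|\lesssim\omega$. Given $j$, choose $k\ne j$ with $\alpha_k^0\ne0$, and let $w=e_j-(\alpha_j/\alpha_k)e_k$. Then

$$d(x+yw+ye_j)-d(x+yw)-d(x+ye_j)+d(x)=d_j(x_j+2y)-2d_j(x_j+y)+d_j(x_j).$$

For small $y$, square this and integrate over the $x\in\mathcal S$ with $x_j+2y\in\mathcal S_j$ and $x_k$ in the middle half of $\mathcal S_k$. By (F3), $d_j$ is within $O(\omega)$ of an affine function. For functions of $x_j$, the Lebesgue norm and $\|\cdot\|$ are equivalent by (C5), and in the latter $d_j$ is orthogonal to the affine functions. Thus $d_j$ is $O(\omega)$ in both norms.

It follows that $\|(s-g)(x^\top\alpha)+x^\top b\|\lesssim\omega$. A difference with a small fixed step along any unit vector $w\perp\alpha$ gives $|w^\top b|\lesssim\omega$. Also $\alpha^\top b=-a^\top\beta^0$. Hence $|b|\lesssim\omega$, and (C1) gives the bound for $s-g$. ∎

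The second lemma bounds a random field by Sobolev embedding, a standard device (see, for example, [14]).

**Lemma A.2.** *Let $t$ range over a closed convex set that contains $0$ and lies in a fixed ball of $\mathbb R^{2p}$. Let $\psi_t(X,\varepsilon)$ be vector valued, with $\psi_0=0$ and*
$$|\psi_t-\psi_{t'}|\le\Lambda(1+|\varepsilon|)|t-t'|.$$
*The set, the function $\psi$, its dimension and $\Lambda$ may depend on $n$. Then, uniformly in $t$,*

$$|(E_n-E)\psi_t|\le O_p(\Lambda)\min\{n^{-1/2},\ \tau n^{-1/2}\log n,\ \tau^2\}.$$

*Proof.* Extend $\psi$ to all $t$ by projecting $t$ on the convex set. Let $Z_t=n^{-1}\sum_i\sigma_i\psi_t(X_i,\varepsilon_i)$ with independent random signs $\sigma_i$, and let $k=2p+1$. Symmetrization [8, Chapter 6] and Morrey's inequality [6, Section 5.6.2], applied to the scalar Lipschitz function $|Z_t|$, give

$$E\sup_{|t|\le y}|(E_n-E)\psi_t|\le2E\sup_{|t|\le y}|Z_t|\lesssim y\,E\Big(y^{-2p}\int_{|t|\le y}|\nabla Z_t|^k\,dt\Big)^{1/k}.$$

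Khintchine's inequality [8, Chapter 4] says that $(E|\sum\sigma_iz_i|^k)^{2/k}\lesssim\sum z_i^2$ for real $z_i$. Apply it to each entry of $\nabla Z_t$, given the data, and sum by Minkowski's inequality. For almost every $t$,

$$(E_\sigma|\nabla Z_t|^k)^{2/k}\lesssim n^{-1}\Lambda^2E_n(1+|\varepsilon|)^2.$$

By Jensen's inequality, the expected supremum is $O(\Lambda y/\sqrt n)$. This proves the first bound. On each of the $O(\log n)$ shells $2^l\le\sqrt n\,\tau<2^{l+1}$, $l\ge0$, the expected supremum is $O(\Lambda2^l/n)$. Dividing by $\tau$ or $\tau^2$ and summing over $l$ proves the other two. ∎

*Proof of Theorem 4.1.* Replacing (4) by the population constraints only moves affine terms between the components. It changes neither the fitted function nor $\widehat\alpha$. We use the population constraints until Step 4.

**Step 1. Coordinates.** The rescaled index $u_\alpha(x)=\phi_\alpha^{-1}(x^\top\alpha)$ is Lipschitz in $\alpha$, uniformly in $x$. Let $\Phi_\alpha(x)$ list the functions $\sqrt K B_\ell\{u_\alpha(x)\}$ and, for each $j$, an $L_2(\mathcal S_j)$-orthonormal basis of the constrained splines in $x_j$. A subscript $\alpha^0$ is abbreviated to $0$. By (F1),

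$$|\Phi_\alpha|\lesssim K^{1/2},\qquad |\Phi_\alpha-\Phi_{\alpha'}|\lesssim K^{3/2}|\alpha-\alpha'|. \tag{A.5}$$

Let $\nu=\mu-x^\top\beta^0\in\mathcal H$. For $h=\nu$ or $H$, let $h_\alpha$ be $h$ with its index changed to $x^\top\alpha$. Form $Q_\alpha h$ by applying $Q$ to each component on its interval, $I_\alpha$ or $\mathcal S_j$, and subtracting from each additive component its population projection on the affine functions. This subtraction preserves the order of the error in (F2). Define

$$f_t=x^\top\beta+Q_\alpha\nu-t^\top Q_\alpha H.$$

The candidate fits are exactly the functions $f_t+\Phi_\alpha^\top c$ with $t$ feasible and $c$ arbitrary. The shift by $H$ is the least favorable submodel construction [11], used for single index models in [7].

Direct substitution gives $f_t=f_0+t^\top\widetilde W+R_t$, where

$$R_t=\{\nu_\alpha-\nu-g'(x^\top\alpha^0)x^\top a\}+\{(Q_\alpha\nu-\nu_\alpha)-(Q_0\nu-\nu)\}-t^\top(Q_\alpha H-H).$$

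The first brace has gradient $O(|a|)$. The second depends on $\alpha$ only through $[(Q-I)(g\circ\phi_\alpha)](u_\alpha)$. It is $O(1/K)$-Lipschitz in $\alpha$: use (F2) with $k=2$ for the change in $u_\alpha$, and with $k=1$ for $g\circ\phi_\alpha-g\circ\phi_{\alpha'}$. Also by (F2), $Q_\alpha H-H$ has size $O(K^{-1}+|a|)$ and is $O(1)$-Lipschitz in $\alpha$. Hence, uniformly on $\mathcal S$,

$$
\begin{gathered}
|f_0-\mu|\lesssim K^{-r},\qquad |R_t|\lesssim(K^{-1}+|a|)|t|,\\
|R_t-R_{t'}|\lesssim(K^{-1}+|t|+|t'|)|t-t'|.
\end{gathered} \tag{A.6}
$$

**Step 2. A preliminary rate.** For a candidate $F=f_t+\Phi_\alpha^\top c$, the components of $\Phi_\alpha^\top c$ differ from $s-g$ and $s_j-m_j$ by $O(K^{-r}+|t|)$. Lemma A.1 and (F1) give

$$|t|+|c|\lesssim\|F-\mu\|+K^{-r}. \tag{A.7}$$

Taking $c=0$ and $K\to\infty$ yields $|t|\lesssim\|t^\top\widetilde W\|+|t|^2$. Thus $t^\top Jt\gtrsim|t|^2$ for small feasible $t$, and hence for $t\in T$.

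Let $\Psi_\alpha=(\widetilde W,\Phi_\alpha)$. By (A.5), $\Psi_\alpha\Psi_\alpha^\top$ has size $O(K)$ and is $O(K^2)$-Lipschitz in $\alpha$. Chebyshev's inequality at $\alpha^0$ and the first bound of Lemma A.2 give

$$\sup_{|a|\le\delta}|(E_n-E)\Psi_\alpha\Psi_\alpha^\top|=O_p(K^2/\sqrt n)=o_p(1). \tag{A.8}$$

By (A.6), $F-\mu$ differs uniformly from $\Psi_\alpha^\top(t,c)$ by $O\{K^{-r}+(K^{-1}+\delta)|t|\}$. So, for small $\delta$ and with probability tending to one, (A.7) holds for all candidates with $\|\cdot\|_n$ in place of $\|\cdot\|$.

On this event the criterion is continuous and coercive, so it has a minimizer $\widehat F$, with coordinates $(\widehat t,\widehat c)$. Comparison with $f_0$ gives $\|\widehat F-\mu\|_n\le2\|\varepsilon\|_n+\|f_0-\mu\|_n$. Therefore $\widehat t$ lies in a fixed ball with probability tending to one. The same comparison gives

$$\|\widehat F-\mu\|_n^2\le\|f_0-\mu\|_n^2+2E_n\varepsilon(f_{\widehat t}-f_0)+2\widehat c^\top E_n\varepsilon\Phi_{\widehat\alpha}.$$

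By (A.5), (A.6) and the second bound of Lemma A.2, uniformly over feasible $t$ in that ball,

$$E_n\varepsilon(f_t-f_0)=O_p(\rho\tau),\qquad |E_n\varepsilon(\Phi_\alpha-\Phi_0)|=o_p(\tau).$$

Chebyshev's inequality gives $|E_n\varepsilon\Phi_0|=O_p(\sqrt{K/n})$. With $z=n^{-1/2}+|\widehat t|+|\widehat c|$, we obtain $z^2\le O_p(\rho^2+\rho z)+o_p(z^2)$. Hence

$$|\widehat t|+|\widehat c|=O_p(\rho). \tag{A.9}$$

**Step 3. A quadratic expansion.** Hold $\widehat c$ fixed and let $|t|\le1/K$. This ball contains $\widehat t$ with probability tending to one. The residual of $f_t+\Phi_\alpha^\top\widehat c$ is $\varepsilon+\Delta-t^\top\widetilde W-D_t$, where

$$\Delta=\mu-f_0-\Phi_0^\top\widehat c,\qquad D_t=R_t+(\Phi_\alpha-\Phi_0)^\top\widehat c.$$

By (C1), (C5), (F1) and (A.8), $\|\Phi_0^\top c\|_n=O_p(|c|)$ uniformly in $c$. Also $\mu-f_0$ and the entries of $\Phi_0$ lie in $\mathcal H$, so their products with the bounded vector $\widetilde W$ have mean zero. Chebyshev's inequality and (A.9) give

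$$\|\Delta\|_n=O_p(\rho),\qquad |E_n\Delta\widetilde W|=O_p(\rho\sqrt{K/n})=o_p(n^{-1/2}). \tag{A.10}$$

The points $u_\alpha(x)$ and $u_0(x)$ are a bounded number of knots apart. Thus (F1) gives

$$|(\Phi_\alpha-\Phi_0)^\top c|\lesssim K|t|\,\Phi_0^\top c^+.$$

Here $c_\ell^+$ is the sum of $|c_k|$ over a fixed number of neighbors $k$ of $\ell$ in the index block, and the other blocks of $c^+$ are zero. In particular, $|c^+|\lesssim|c|$. With (A.6), this proves the first bound below. The second follows from the third bound of Lemma A.2, applied to $\varepsilon R_t$ and $\varepsilon(\Phi_\alpha-\Phi_0)$:

$$\|D_t\|_n=O_p(K^{-1}+K\rho)|t|,\qquad E_n\varepsilon D_t=O_p(K^{-1}+K^{3/2}\rho)\tau^2. \tag{A.11}$$

Let $L(t)$ be the mean squared residual. By (A.4), (A.10), (A.11) and the Cauchy–Schwarz inequality, uniformly on the ball,

$$
\begin{aligned}
L(t)-L(0)&=\|t^\top\widetilde W+D_t\|_n^2-2E_n\{(\varepsilon+\Delta)(t^\top\widetilde W+D_t)\}\\
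&=N(t)+o_p(\tau^2),
\end{aligned}
$$

where $N(t)=t^\top Jt-2t^\top E_n\varepsilon\widetilde W$.

We finish by the usual comparison for M-estimators, as in the proof of [13, Theorem 5.23]. Since $L(\widehat t)\le L(0)$, positivity of $J$ gives $\widehat t=O_p(n^{-1/2})$. Put $t^*=J^-E_n\varepsilon\widetilde W$. For $t\in T$,

$$N(t)-N(t^*)=(t-t^*)^\top J(t-t^*).$$

Projecting a point of size $O_p(n^{-1/2})$ from the feasible manifold to $T$, or back, moves it by $O_p(1/n)$ and changes $N$ by $o_p(1/n)$. Comparing $\widehat t$ with the feasible point nearest $t^*$ therefore gives

$$\widehat t=J^-E_n\varepsilon\widetilde W+o_p(n^{-1/2}). \tag{A.12}$$

**Step 4. Empirical centering.** Let $\overline\beta$ and $\overline m_j$ be the estimates under the population constraints, so that $\widehat t=(\widehat\alpha-\alpha^0,\overline\beta-\beta^0)$. Let $\lambda_j$ be the slope in the sample regression of $\overline m_j(X_j)$ on $(1,X_j)$. Restoring (4) gives exactly

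$$\widehat\beta=\overline\beta+(I-\widehat\alpha\widehat\alpha^\top)\lambda.$$

By (A.9), $\overline m_j-m_j$ is a deterministic function of size $O(K^{-r})$ plus a constrained spline with coefficient norm $O_p(\rho)$. Both are orthogonal to $1$ and $X_j$ in the population. As in (A.10), their sample inner products with $1$ and $X_j$ are $O_p(\rho\sqrt{K/n})=o_p(n^{-1/2})$. Consequently,

$$\lambda_j=\frac{E_n\{(X_j-E_nX_j)m_j(X_j)\}}{E_n(X_j-E_nX_j)^2}+o_p(n^{-1/2})=E_n\zeta_j+o_p(n^{-1/2}).$$

Together with (A.12), this proves (5). The two summands in (5) are centered, and they are uncorrelated because $E(\varepsilon\mid X)=0$. The central limit theorem completes the proof. ∎
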